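# The Shape of a Collapsing Class in Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy and the supervised contrastive loss are both minimized when every class shrinks to a vertex of a regular simplex. We ask what a class looks like while it shrinks. For gradient flow of the supervised contrastive loss at low temperature, started near the optimum, the answer is universal. For almost all initial offsets, each rescaled class becomes a *spherical 2-design*, that is, a hollow shell with isotropic covariance. It keeps this shape for an exponentially long time, during which its variance decays like $1/t$ with an explicit constant. Over the same period, cross-entropy leaves the class unchanged. There is one exception to the decay: if batches are drawn without replacement and the class size is at most the dimension, the class becomes a regular simplex and keeps its volume. The proof rests on a new analogue of the Benedetto–Fickus theorem for spherical 2-designs.

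## 1. Introduction

Graf et al. (2021) compare the cross-entropy (CE) loss with the supervised contrastive (SC) loss of Khosla et al. (2020), assuming an encoder that can place representations freely. They prove that, for balanced labels, the two losses prescribe the same geometry at their minima. In their experiments, however, SC yields tighter classes. They conjecture that the optimization dynamics are responsible, and point out that their theory does not cover level sets above the minimum.

Training stops before a class has become a point, and what remains of the class is all that distinguishes its members. We therefore subtract the class mean, rescale, and ask which shape appears. This leads to two insights.

**Insight 1 (shape).** The SC loss *whitens* each class and moves all its members to the same distance from the class mean (Theorem 3). Near a collapsed class, the part of the loss that compares positives with each other is a frame energy on centered configurations. We prove that this energy has no spurious second-order critical points (Theorem 1).

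**Insight 2 (speed).** This part of the loss does not ask positives to be close to the anchor. It asks them to be *equidistant* from it, and a class collapses quickly when this is impossible. That happens if the class has more points than there are dimensions, or if a batch can contain a sample twice (Theorems 2 and 4). Thus the choice between sets and multisets as batches, which does not affect the minimizers, can change the time to collapse exponentially.

**Overview.** Section 2 fixes the setting and Section 3 states the results. Section 4 relates them to earlier work and Section 5 discusses their limits. All proofs are in the supplementary material.

## 2. Preliminaries

Let $Z=(z_1,\dots,z_N)$ be a free configuration on the sphere of radius $\rho$ in $\mathbb R^h$, $h\ge2$. The temperature is $1/\rho^2$. There are $K$ classes of $n\ge3$ points each, with labels $y_i$ and $2\le K\le h+1$. Fix unit vectors $\zeta_1,\dots,\zeta_K$ forming a centered regular simplex, and put
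$$D_{ij}=\tfrac12\|z_i-z_j\|^2=\rho^2-\langle z_i,z_j\rangle,\qquad \Lambda=\frac{K\rho^2}{K-1}.$$
At the optimum $z_i=\rho\zeta_{y_i}$, points of different classes have $D_{ij}=\Lambda$.

Let $U_y\in\mathbb R^{h\times n}$ have as columns the points of class $y$ minus their mean. The *size* of the class is $T_y=\|U_y\|^2$ and its *shape* is $U_y/\|U_y\|$. Matrix norms are Frobenius norms.

### 2.1 Definitions

**Definition 1 (Batches).** An urn holds one ball for each index in $[N]$. A batch consists of $b\ge3$ draws. After each draw, the number of balls with the drawn index changes by $\chi\in\{1,0,-1\}$. If $\chi=-1$, we require $b\le N$.

For $\chi=1$ the batch is a uniformly random multiset, as in Graf et al. For $\chi=0$ the draws are independent, and for $\chi=-1$ they are without replacement.

The probability of a sequence is proportional to a product of factors, each depending on the multiplicity of one index. Hence the draws are exchangeable. Moreover, given the positions occupied by a class, their entries are successive draws from the urn restricted to that class.

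**Definition 2 (Supervised contrastive loss).** Let the anchor $i$ be the first draw. Let $P$ list the later draws with label $y_i$, let $O$ list the other later draws, and put $p=|P|$. Then
$$\mathcal L(Z)=\mathbb E\Big[\log\sum_{j\in P\cup O}e^{-D_{ij}}+\frac1p\sum_{j\in P}D_{ij}\Big].$$
Here and below, batches with $p=0$ contribute zero.

For $\chi=1$ this is the loss of Graf et al., normalized per anchor. We split $\mathcal L=A+R$, where
$$A=\mathbb E\Big[\log\Big(\frac1p\sum_{j\in P}e^{-D_{ij}}\Big)+\frac1p\sum_{j\in P}D_{ij}\Big],\qquad R=\mathbb E\Big[\log p+\log\Big(1+\frac{\sum_{j\in O}e^{-D_{ij}}}{\sum_{j\in P}e^{-D_{ij}}}\Big)\Big].$$
The term $A$ is the Jensen gap between the two losses proposed by Khosla et al. It is a sum $\sum_yA_0(U_y)$ over classes. The function $A_0$ is defined for $n$ points in any Euclidean space, and is convex and analytic in the variables $D_{ij}$.

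Averaging over pairs in $P$ and using concavity of the logarithm gives
$$A_0\ \ge\ \frac qK\,\mathbb E\log\cosh\frac{D_{ij}-D_{ik}}2,\qquad q=\mathbb P(p\ge2)>0,\tag{1}$$
where $i,j,k$ are three successive draws from the class.

**Definition 3 (Design).** A nonzero matrix $U=(u_1,\dots,u_n)\in\mathbb R^{d\times n}$ is a *design* in $\mathbb R^d$ if

- (D1) $\sum_iu_i=0$,
- (D2) all $\|u_i\|$ are equal,
- (D3) $UU^\top$ is a multiple of an orthogonal projection of rank $\min(d,n-1)$.

For $n\ge d+1$ these are the spherical 2-designs of Delsarte et al. (1977), with repeated points allowed. For $n\le d+1$ they are the regular simplices, which are 2-designs in their span.

## 3. Analysis

### 3.1 The Loss near a Collapsed Class

**Lemma 1.** *Let $U$ be centered, with $G=U^\top U$, $a_i=G_{ii}$ and $T=\operatorname{tr}G$. Then $A_0(U)=c_0Q(U)+O(\|U\|^6)$, where*
$$Q(U)=\frac{n(n+2\chi)}2\,\mathbb E(D_{ij}-D_{ik})^2=\|G\|^2+\frac{\chi T^2}{n+\chi}+\kappa\sum_i\Big(a_i-\frac Tn\Big)^2,$$
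$$\kappa=\frac{n(n+2\chi)}{4(n+\chi)}\in(0,n],\qquad c_0=\frac{\mathbb E[(1-1/p)\mathbb 1_{p\ge1}]}{2N(n+2\chi)}.$$

A small class lies close to a tangent space of dimension $h-1$. In that space, $\|G\|^2\ge T^2/\operatorname{rank}G$ yields
$$Q\ge\gamma T^2,\qquad \gamma=\frac1{\min(h,n)-1}+\frac{\chi}{n+\chi}.\tag{2}$$
For $U\ne0$, equality holds exactly at designs. We have $\gamma=0$ if $\chi=-1$ and $n\le h$, and $\gamma>0$ otherwise.

To identify the limiting shape, we have to rule out all other stable shapes. A *second-order critical point* is one with vanishing Riemannian gradient and positive semidefinite Hessian.

**Theorem 1 (No spurious shapes).** *Let $d\ge2$, $n\ge3$, $n\ne d+2$ and $0<\kappa\le n$. Every second-order critical point of*
$$\mathcal F(U)=\|U^\top U\|^2+\kappa\sum_i\|u_i\|^4$$
*on $\{U\in\mathbb R^{d\times n}:U\mathbf 1=0,\ \|U\|=1\}$ is a design.*

**Remark 1.** Neither $d\ge2$ nor $n\ne d+2$ can be dropped. If $d=1$ or $n=d+2$, then the row space of a design, or its complement in $\mathbf 1^\perp$, is spanned by a vector with entries $\pm1$ and sum zero. For odd $n$ no such vector exists.

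**Proof Idea for Theorem 1.** At a critical point, the row space of $U$ is invariant under a diagonal matrix compressed to $\mathbf 1^\perp$. Entrywise products of eigenvectors of such a matrix satisfy many linear relations. These relations give directions that change neither the norms nor the spectrum to first order, and stability in those directions constrains the order of the eigenvalues. Apart from designs, only configurations with a single exceptional point remain, and a direct computation shows that these are unstable.

### 3.2 Gradient Flow

Let $Z(t)$ follow the negative gradient flow of $\mathcal L$ on the product of spheres. We fix $h,n,K,b,\chi$ and $\varepsilon\in(0,1)$, and write
$$t_*=e^{(1-\varepsilon)\Lambda}.$$
At the optimum, the Hessian of $A$ vanishes and that of $R$ is of size $e^{-(1-o(1))\Lambda}$. Linearization would therefore predict no motion before $t_*$. This prediction is correct for CE but not for SC.

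**Theorem 2 (Time to collapse).** *There are $\delta,C,\rho_0>0$ such that the following holds whenever $\rho\ge\rho_0$ and $\|z_i(0)-\rho\zeta_{y_i}\|\le\delta\rho$ for all $i$.*

1. *If $\gamma>0$, then $T_y(t)\le C/t$ for every class and all $C\log\rho\le t\le t_*$.*
2. *Consider instead the flow of the CE loss, with a fixed or trained classifier initialized at $\|w_y-\rho\zeta_y\|\le\delta\rho$. Then $\|Z(t)-Z(0)\|\le e^{-\varepsilon\Lambda/4}$ for all $t\le t_*$.*

We can now state the main result.

**Theorem 3 (Shape of a class).** *Let $h\ge3$ and $n\ne h+1$. Choose offsets $x_i\in\zeta_{y_i}^\perp$ and start the SC flow at*
$$z_i(0)=x_i+\sqrt{\rho^2-\|x_i\|^2}\,\zeta_{y_i}.$$
*For Lebesgue-almost all offsets there are $t_0,\rho_0$ such that, for all $\rho\ge\rho_0$, all $t_0\le t\le t_*$ and every class $y$:*

- *(C1) The shape $U_y/\|U_y\|$ is within $\varepsilon$ of a design in $\zeta_y^\perp$.*
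- *(C2) If $\gamma>0$, then $|8c_0\gamma\,t\,T_y(t)-1|\le\varepsilon$.*
- *(C3) If $\gamma=0$, the $(n-1)$-volume of the convex hull of the class is within $\varepsilon$ of that of its offsets.*

**Remark 2.** The difference from CE is not a matter of rescaling time. With a fixed classifier, the CE flow only multiplies the component of each $z_i$ orthogonal to the weights by a positive scalar. The angles between these components never change.

### 3.3 Level Sets

The same mechanism gives a bound for every configuration and every temperature. Let $V=\frac1N\sum_yT_y$ be the within-class variance and let $m_0=\min(n,h+1)$. Put $m=2m_0$ if $\chi\ge0$, and $m=\min(n,2m_0)$ if $\chi=-1$.

**Theorem 4 (Level sets).** *For all $\rho>0$ and all $Z$,*
$$\mathcal L(Z)-\min\mathcal L\ \ge\ \frac{q\,(m-m_0)}{12\,m^2}\cdot\frac{V^2}{10+V}.$$

**Remark 3.** The coefficient is independent of $\rho$, and is positive unless $\chi=-1$ and $n\le h+1$. For $\chi=-1$ and $n\le h$, no such bound exists. Indeed, arrange each class as a regular simplex of radius $\delta\rho$ near its vertex. Then $A=0$ and $V=\delta^2\rho^2$, while the excess loss is at most $be^{-(1-O(\delta))\Lambda}$. The CE loss with $w_y=\rho\zeta_y$ is likewise exponentially small for *any* configuration within $\delta\rho$ of the vertices.

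## 4. Related work

The collapse of classes to a simplex was documented by Papyan et al. (2020), and Graf et al. (2021) proved its optimality for the SC loss. Kini et al. (2024) study how nonnegative features and batch selection change the minimizers. Behnia & Thrampoulidis (2024) show that a ball-constrained full-batch version has no spurious local minima at sufficiently high temperature, and leave the dynamics open. Lee et al. (2025) obtain simplex-shaped classes as minimizers after adding a self-supervised term. Here the structure inside a class arises from the unmodified loss, whose minimizers do not show it.

Gradient flows toward collapse have been analyzed for the square loss (Han et al., 2022) and for CE (Ji et al., 2022). Yang et al. (2023) find empirically that the residuals of nearly collapsed classes retain fine structure of the data. We know of no earlier determination of the rescaled shape under the SC loss.

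Theorem 1 is modeled on the theorem of Benedetto & Fickus (2003) that the frame potential has no spurious local minima. Mixon et al. (2021) strengthen this to second-order critical points. The closest result is that of Caine et al. (2025), who treat an energy penalizing both non-tightness and unequal norms. None of these works imposes $\sum_iu_i=0$, the condition that distinguishes 2-designs from equal-norm tight frames. Without it, every nonzero vector of a critical configuration is an eigenvector of $UU^\top$. With it, this property fails. We use instead the classical description of constrained eigenproblems by secular equations (Golub, 1973).

By compactness, Theorem 1 also gives the existence of designs, which Mimura (1990) obtained by construction. Inequality (2) is a form of the bound of Welch (1974).

## 5. Discussion

CE and SC agree on where a class ends up, but differ in the geometry they impose on the way. SC acts on each class as a whitening objective. Whether it also shrinks the class quickly depends on the class size, the dimension and the sampling scheme. For $h=512$, CIFAR10 ($n=5000$) and CIFAR100 ($n=500$) lie on opposite sides of the threshold $n=h$.

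Our results concern free configurations and gradient flow, and we report no experiments with networks. Theorems 2 and 3 are asymptotic in the temperature, with $\rho_0$ not quantified. Theorem 3 leaves out $h=2$ and $n=h+1$. It also makes no claim after $t_*$, when the other classes may deform the design.

# Supplementary Material

## S1. Proofs for Section 3.1

### S1.1 Proof of Lemma 1

Up to terms cubic in $D$, the integrand of $A$ is half the empirical variance of $(D_{ij})_{j\in P}$. Given $p$ and the class, this variance has expectation $\frac12(1-\frac1p)\mathbb E(D_{ij}-D_{ik})^2$. Each class contains the anchor with probability $1/K$. This proves the expansion with the first expression for $Q$.

For the second, fix $i$ and put $\alpha_j=a_j-T/n$ and $x_j=G_{ij}-\alpha_j/2$. Then $\sum_jx_j=0$ and $D_{ij}-D_{ik}=x_k-x_j$. Given $i$, a pair $j\ne k$ has probability $w_jw_k/((n+\chi)(n+2\chi))$, where $w_j=1+\chi\delta_{ij}$. Therefore
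$$\frac{n+2\chi}2\,\mathbb E\big[(x_j-x_k)^2\mid i\big]=\sum_jw_jx_j^2-\frac{(\sum_jw_jx_j)^2}{n+\chi}=\sum_jx_j^2+\frac{n\chi}{n+\chi}x_i^2 .$$
Since $x_i=T/n+\alpha_i/2$ and $G\mathbf 1=0$, summing over $i$ gives
$$Q=\|G\|^2+\frac n4\|\alpha\|^2+\frac{n\chi}{n+\chi}\Big(\frac{T^2}n+\frac{\|\alpha\|^2}4\Big).\qquad\square$$

### S1.2 Proof of Theorem 1

Products of vectors in $\mathbb R^n$ are taken entrywise. Let $U$ be a second-order critical point, with $G=U^\top U$ and $a=\operatorname{diag}G$.

**(Step 1) Optimality conditions.** Let $J$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $\theta_i=\mathcal F(U)-\kappa a_i$, and regard $\Theta=J\operatorname{diag}(\theta)J$ as an operator on $\mathbf 1^\perp$. By homogeneity, the Lagrangian is $\mathcal F-2\mathcal F(U)\|\cdot\|^2$. The first-order condition is $UG=U\Theta$. The second-order condition is
$$\|\dot G\|^2+\kappa\|\operatorname{diag}\dot G\|^2+2\langle G-\Theta,E^\top E\rangle\ge0,\qquad \dot G=U^\top E+E^\top U,\tag{3}$$
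for every tangent vector $E$.

Thus $\Theta=G$ on the row space $\mathcal U$ of $U$. Both $\mathcal U$ and its orthogonal complement $\mathcal N$ in $\mathbf 1^\perp$ are invariant under $\Theta$. Choose orthonormal eigenbases $(f_k)$ of $\mathcal U$ and $(g_l)$ of $\mathcal N$, with eigenvalues $\lambda_k>0$ and $\nu_l$ in nondecreasing order.

**(Step 2) The rank is maximal.** Since $\sum_i a_i=1$,
$$\operatorname{tr}\Theta=(n-1)\big(\|G\|^2+\kappa(\|a\|^2-\tfrac1n)\big)\ge(n-1)\|G\|^2\ge\frac{n-1}{\operatorname{rank}U}.\tag{4}$$
Suppose $\operatorname{rank}U<\min(d,n-1)$, and take a unit vector $v$ orthogonal to all $u_i$. Then (3) with $E=vg_l^\top$ gives $\nu_l\le0$ for all $l$. Hence $\operatorname{tr}\Theta\le\operatorname{tr}G=1$, contradicting (4).

If $d\ge n-1$, it follows that $\Theta=G$. Equality then holds throughout (4), so $U$ is a design.

From now on, $\dim\mathcal U=d\ge2$ and $d':=\dim\mathcal N=n-1-d\ge2$. If $\theta$ is constant, then $a$ is constant and all $\lambda_k$ agree, so $U$ is a design. We assume that $\theta$ is not constant and derive a contradiction.

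**(Step 3) Eigenvectors of $\Theta$.** Partition $[n]$ into *groups* $I$ according to the value $\theta_I$ of $\theta$. A nonzero $f\in\mathbf 1^\perp$ is an eigenvector with eigenvalue $\xi_f$ exactly when $(\xi_f-\theta_i)f(i)$ is a constant $\pi_f$. There are two kinds.

- If $\pi_f=0$, call $f$ *local*. The eigenspace of $\theta_I$ consists of the zero-sum vectors supported on $I$. It has dimension $|I|-1$ and splits as $\mathcal U_I\oplus\mathcal N_I$, with $\mathcal U_I\subset\mathcal U$ and $\mathcal N_I\subset\mathcal N$.
- If $\pi_f\ne0$, call $f$ *global*. It is a nonzero constant on each group. Its eigenvalue is simple and solves $\sum_i(\xi-\theta_i)^{-1}=0$. There is one such eigenvalue strictly between any two consecutive values of $\theta$.

For any two eigenvectors,
$$(\xi_g-\xi_f)\,fg=\pi_gf-\pi_fg.\tag{5}$$

Let $f$ range over the combined basis, and put $m_f=\xi_f$ on $\mathcal U$ and $m_f=0$ on $\mathcal N$. Then $a=\sum_fm_ff^2$, while $\sum_ff^2$ is a constant vector. For a global basis vector $g$, identity (5) gives $\langle f^2,g\rangle=\pi_g/(\xi_g-\xi_f)$ for $f\ne g$. Hence
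$$\langle a,g\rangle=\pi_g\sum_{f\ne g}\frac{m_f-m_g}{\xi_g-\xi_f}.$$
On the other hand, $\kappa\langle a,g\rangle=\sum_i(\xi_g-\theta_i)g(i)=n\pi_g$. With $\sigma=n/\kappa\ge1$, we obtain
$$\sum_k\frac{\lambda_k}{\nu_l-\lambda_k}=\sigma\qquad\text{if $g_l$ is global},\tag{6}$$
$$\sum_l\frac{\lambda_k}{\nu_l-\lambda_k}=\sigma+d-1\qquad\text{if $f_k$ is global}.\tag{7}$$
Call $f_k$ and $g_l$ *partners* if $\lambda_k<\nu_l$. By (6) and (7), every global basis vector has a partner.

**(Step 4) Consequences of stability.** Write $U=\sum_k\sqrt{\lambda_k}\,v_kf_k^\top$ with orthonormal $v_k$. Inserting $E=\sum_{k,l}c_{kl}\lambda_k^{-1/2}v_kg_l^\top$ in (3) gives
$$\sum_{k,l}\Big(\frac{\nu_l}{\lambda_k}-1\Big)c_{kl}^2\le2\kappa\Big\|\sum_{k,l}c_{kl}f_kg_l\Big\|^2.\tag{8}$$
So a linear relation among the products $f_kg_l$ with $\lambda_k\le\nu_l$ cannot involve a pair of partners. This has three consequences.

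*(R1) Two local vectors are never partners, and a local vector has at most one partner.* Local partners would lie in different groups and have product zero. The products of a local vector with two global vectors are proportional.

*(R2) Two vectors $f_k$ cannot have two common partners.* By (R1), all four vectors would be global. By (5), their four products would lie in the three-dimensional span of the differences of the four vectors $f/\pi_f$.

*(R3) If $\mathcal N_I\ne0$ and some $\nu_l>\theta_I$, then $\dim\mathcal N_I>\dim\mathcal U_I$. If $\mathcal U_I\ne0$ and some $\lambda_k<\theta_I$, then $\dim\mathcal U_I>\dim\mathcal N_I$.*

To prove (R3), we may assume that both spaces are nonzero, so that $\theta_I>0$. On $I$, the vector $a$ and all global vectors are constant. From $a=\sum_k\lambda_kf_k^2$, the projection onto $\mathcal U_I$ has constant diagonal on $I$, and hence so does the projection onto $\mathcal N_I$.

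Let $\mathcal P$ be the span of the products of $\mathcal U_I$ with $\mathcal N_I$. If $\nu_l>\theta_I$, then $g_l$ is global by (R1), so $g_l\,\mathcal U_I=\mathcal U_I$. A nonzero element of $\mathcal U_I\cap\mathcal P$ would therefore give a forbidden relation. In the same way, $\lambda_k<\theta_I$ forces $\mathcal N_I\cap\mathcal P=0$. Lemma 2 below now gives (R3).

**(Step 5) The vectors $f_d$ and $g_1$ are local.** Suppose $f_d$ is global. Any partner of it is a partner of every $f_k$. Since $d\ge2$, (R1) and (R2) show that there is exactly one, and that it is global. Let $\nu$ be its eigenvalue. All other terms of (7) are negative, so $\lambda_d/(\nu-\lambda_d)\ge\sigma+d-1$. All terms of (6) are positive, so $\lambda_d/(\nu-\lambda_d)\le\sigma$. This is a contradiction.

Suppose $g_1$ is global. Since $d'\ge2$, it likewise has exactly one partner, namely $f_1$, and $f_1$ is global. All terms of (7) for $f_1$ are positive, so $\lambda_1/(\nu_1-\lambda_1)\le\sigma+d-1$. But $\nu_1>\lambda_1>0$, and (6) gives
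$$\frac{\lambda_1}{\nu_1-\lambda_1}=\sigma+\sum_{k\ge2}\frac{\lambda_k}{\lambda_k-\nu_1}>\sigma+d-1 .$$

Therefore $\lambda_d=\theta_I$ and $\nu_1=\theta_{I'}$ for groups with $\mathcal U_I\ne0$ and $\mathcal N_{I'}\ne0$. By (R1), $\theta_{I'}\le\theta_I$.

**(Step 6) The case $\theta_{I'}<\theta_I$.** A global eigenvalue lies strictly between these two values. Together with a partner, it provides some $\lambda_k<\theta_I$ and some $\nu_l>\theta_{I'}$. By (R3),
$$\dim\mathcal U_I\ge|I|/2,\qquad \dim\mathcal N_{I'}\ge|I'|/2.$$
Writing $\Pi$ for orthogonal projections, we have $\lambda_d\Pi_{\mathcal U_I}\preceq G\preceq\lambda_d(\mathrm{Id}-\Pi_{\mathcal N_{I'}})$. Summing diagonal entries over $I$ and over $I'$ shows that $a\ge\lambda_d/2$ on $I$ and $a\le\lambda_d/2$ on $I'$. However, $\theta_{I'}<\theta_I$ means that $a$ is strictly larger on $I'$. This is a contradiction.

**(Step 7) The case $I=I'$.** Now $\lambda_k\le\theta_I\le\nu_l$ for all $k,l$. There are $n-|I|\ge1$ basis vectors whose eigenvalue differs from $\theta_I$, and each is a partner of $f_d$ or of $g_1$. By (R1), at most one lies in $\mathcal U$ and at most one in $\mathcal N$. By (R3), both kinds cannot occur.

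So $|I|=n-1$, and there is a single global vector, with squared entries $1/(n(n-1))$ on $I$. Applying (8) to this vector and one partner gives
$$\frac\nu\lambda-1\le\frac{2\kappa}{n(n-1)}=\frac2{\sigma(n-1)}.$$
By (6) or (7), the left side equals $d/\sigma$ or $d'/(\sigma+d-1)$. Since $\sigma\ge1$, both are at least $2/(\sigma d)$. As $d<n-1$, this is a contradiction. $\square$

### S1.3 Technical lemma

**Lemma 2.** *Let $\mathbf 1^\perp\subset\mathbb R^s$ be the orthogonal sum of nonzero spaces $\mathcal X,\mathcal Y$ whose projections have constant diagonal. Let $\mathcal P$ be the span of the products $xy$ with $x\in\mathcal X$, $y\in\mathcal Y$. If $\mathcal X\cap\mathcal P=0$, then $\dim\mathcal X<\dim\mathcal Y$.*

*Proof.* By orthogonality $\mathcal P\subset\mathbf 1^\perp$, so $\dim\mathcal P\le\dim\mathcal Y$. No coordinate vanishes identically on $\mathcal Y$, so some $y_0\in\mathcal Y$ has no zero entry. From $y_0\mathcal X\subset\mathcal P$ we get $\dim\mathcal X\le\dim\mathcal P\le\dim\mathcal Y$.

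Suppose all three dimensions equal $k$. Then $s=2k+1$ and $\mathcal P=y_0\mathcal X$. If $k=1$, the three entries of $y_0$ have equal modulus and sum zero, which is impossible.

If $k\ge2$, take $y\in\mathcal Y$ not proportional to $y_0$. The nonscalar symmetric matrix $\operatorname{diag}(y/y_0)$ preserves $\mathcal X$, and hence commutes with $\Pi_{\mathcal X}$. So $\Pi_{\mathcal X}$ is block diagonal, with a block of size $0<s'<s$. This block is a projection, so its trace $s'k/(2k+1)$ is an integer. That contradicts $\gcd(k,2k+1)=1$. $\square$

## S2. Proofs for Section 3.2

### S2.1 Definitions and local estimates

Constants $c,C>0$ do not depend on $\rho$ or $t$, and $\rho$ is assumed large. Let
$$\Phi_y=\sum_{i:\,y_i=y}\|z_i-\rho\zeta_y\|^2,\qquad \eta=e^{-(1-\varepsilon/2)\Lambda}.$$
Then $T_y\le\Phi_y$ and $\eta t_*=e^{-\varepsilon\Lambda/2}$. Let $\mathcal C_\delta\subset(\mathbb R^h)^N$ be the convex set on which all $\Phi_y\le\delta^2\rho^2$, for a sufficiently small $\delta\le\varepsilon/10$. Off the spheres we use $D_{ij}=\frac12\|z_i-z_j\|^2$.

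We consider one class and drop the index $y$. Regard $A_0$ as a function of one variable $D_{ij}$ per unordered pair, and put
$$\omega_{ij}=\frac{\partial A_0}{\partial D_{ij}},\qquad s_i=\sum_{j\ne i}\omega_{ij}D_{ij},\qquad S=\sum_is_i=\langle U,\nabla A_0\rangle.$$
The flow reads
$$\dot z_i=-\sum_{j\ne i}\omega_{ij}(z_i-z_j)+\rho^{-2}s_iz_i+F_i,\qquad F_i=-(\mathrm{Id}-\rho^{-2}z_iz_i^\top)\nabla_iR.\tag{9}$$

On $\mathcal C_\delta$, the ratio of sums in $R$ is at most $be^{-(1-4\delta)\Lambda}$. The first two derivatives of $R$ are therefore $O(\rho^2e^{-(1-4\delta)\Lambda})$. Exchanging two points of a class exchanges their forces. Hence, within a class,
$$\|F_i\|\le\eta,\qquad\|F_i-F_j\|\le\eta\|z_i-z_j\|.\tag{10}$$

Let $\Delta\le T$ be the maximum of $|D_{ij}-D_{ik}|$ over the triples that the urn can draw from the class. Each $\omega_{ij}$ is an expected sum of differences between uniform and softmax weights. Together with (1), convexity and $A_0(0)=0$, this gives
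$$|\omega_{ij}|\le C\min(1,\Delta),\qquad S\ge2A_0\ge c\,\Delta\min(1,\Delta).\tag{11}$$

We have $\langle u_i,z_i\rangle=\frac1n\sum_jD_{ij}=T/n+O(\Delta)$ and $|s_i|\le CT\min(1,\Delta)$. By (11), $|\sum_is_i\langle u_i,z_i\rangle|\le CTS$. So (9) and (10) yield, on $\mathcal C_\delta$,
$$\dot T\le-2S+C\delta^2S+C\eta T\le-S+C\eta T.\tag{12}$$

Finally, $\langle z_i-z_j,\zeta\rangle=\langle z_i-z_j,\zeta-(z_i+z_j)/2\rho\rangle$. The projection $X$ of $U$ onto $\zeta^\perp$ therefore satisfies
$$\|U-X\|\le\sqrt\Phi\,\|U\|/\rho.\tag{13}$$

### S2.2 Proof of Theorem 2

Choose the radius in the statement so small that $Z(0)\in\mathcal C_{\delta/2}$, and let $\gamma>0$. By Lemma 1, (2) and (13), we have $C\Delta^2\ge Q(U)\ge\gamma T^2/2$ on $\mathcal C_\delta$. Hence (11) gives
$$S\ge cT\min(1,T),\qquad|s_i|\le CS.\tag{14}$$

The first term of (9) sums to zero over the class, and $1-\delta^2\le\langle\zeta,z_i\rangle/\rho\le1$. Thus
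$$\dot\Phi=-2\sum_is_i\langle\zeta,z_i\rangle/\rho+O(\rho\eta)\le C\rho\eta.$$
It follows that the flow stays in $\mathcal C_\delta$ until $t_*$, with $\Phi(t)\le\Phi(0)+1$.

On this interval, $\tilde T=Te^{-C\eta t}$ lies in $[T/2,T]$. By (12) and (14),
$$\dot{\tilde T}\le-c\,\tilde T\min(1,\tilde T).\tag{15}$$
Since $\tilde T(0)\le\rho^2$, it drops below $1$ within time $O(\log\rho)$. Afterwards $1/\tilde T$ grows at rate at least $c$. This proves part 1.

For part 2, all initial logit margins are at least $(1-C\delta)\Lambda$. For small $\delta$, the initial CE loss is therefore at most $\eta$. The integral of the squared speed of a gradient flow equals the decrease of the loss. By Cauchy–Schwarz, the displacement is at most $\sqrt{\eta t_*}=e^{-\varepsilon\Lambda/4}$. $\square$

### S2.3 Proof of Theorem 3

Constants may now depend on the offsets. We use two published results.

- If a nonconstant gradient trajectory $x(t)$ of a real-analytic function converges to $0$, then $x(t)/\|x(t)\|$ converges (Kurdyka et al., 2000).
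- Let $g$ be a $C^1$ self-map of a manifold with everywhere invertible differential. The points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

Steps 1–3 treat $\gamma>0$, and Step 4 treats $\gamma=0$.

**(Step 1) The limiting flow.** Consider $\dot X=-\nabla A_0(X)$ on centered configurations in $\zeta^\perp$, with $X(0)\ne0$. Put $r=\|X\|$ and $\Omega=X/r$. By (2) and (11), $\frac d{dt}r^2=-2S\le-cr^2\min(1,r^2)$. So $r\to0$, and $\Omega$ converges to some $\Omega_\infty$.

In the time $d\tau=c_0r^2dt$, Lemma 1 gives
$$r'=-4rQ(\Omega)+O(r^3),\qquad\Omega'=-\operatorname{grad}Q(\Omega)+O(r^2),$$
where grad is the gradient on the unit sphere of centered configurations. This vector field extends analytically across $r=0$, and every set $\{|r|<M\}$ is forward invariant. Since $r'/r$ is bounded and $r\to0$, we have $\tau\to\infty$. Hence $(0,\Omega_\infty)$ is an equilibrium.

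On the unit sphere, $Q-\mathcal F$ is constant. If $\Omega_\infty$ is not a design, Theorem 1 with $d=h-1$ shows that the linearization at $(0,\Omega_\infty)$ has a positive eigenvalue. Applying the second cited result to the time-one map shows that $\Omega_\infty$ is a design for almost every $X(0)$. Fix offsets for which this holds in every class.

**(Step 2) Comparison with the SC flow.** Now let $X=r\Omega$ be the projection of $U$ onto $\zeta^\perp$ along the SC flow. By Section S2.2, $\Phi\le C$ and $T\le C/(1+t)$ until $t_*$. So (13) gives $\|U-X\|\le Cr/\rho$. The Hessian of $A_0$ is $O(r^2)$, and $s_i=O(r^4)$. Hence (9) and (10) give
$$\dot X=-\nabla A_0(X)+O(r^3/\rho+\eta r).\tag{16}$$
With $\beta=r^2+1/\rho+\eta/r^2$, this implies
$$\frac d{dt}r^{-2}=8c_0Q(\Omega)+O(\beta),\qquad\dot\Omega=c_0r^2\big(-\operatorname{grad}Q(\Omega)+O(\beta)\big).\tag{17}$$
In particular $\frac d{dt}r^{-2}\le C+C\eta r^{-2}$, so $r^{-2}\le C(1+t)$ until $t_*$. Therefore $\beta\le C/(1+t)+o(1)$ as $\rho\to\infty$, uniformly on $[0,t_*]$.

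**(Step 3) Trapping.** Choose $\varepsilon'>0$ such that $\gamma+\varepsilon'$ is a regular value of $Q$ on the unit sphere, and such that $\{Q\le\gamma+\varepsilon'\}$ lies within $\varepsilon/2$ of the designs. By Sard's theorem and compactness, $\varepsilon'$ can be taken arbitrarily small. On the boundary of this sublevel set, $\|\operatorname{grad}Q\|$ is bounded below. By (17), $\Omega$ cannot leave the set while $\beta$ is sufficiently small.

Choose $t_1$ so large that the limiting flow is in the interior of the set at time $t_1$, and that $\beta$ is sufficiently small on $[t_1,t_*]$ for large $\rho$. By (16) and Gronwall's inequality on $[0,t_1]$, the SC flow is also in the interior at time $t_1$ for large $\rho$. It then stays in the set until $t_*$, which together with (13) proves (C1).

Integrating (17) gives
$$r^{-2}(t)=O(t_1)+\big(8c_0\gamma+O(\varepsilon'+1/t_1)+o(1)\big)\,t .$$
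Take $\varepsilon'$ small, then $t_1$ large, then $t_0$ and $\rho_0$ large. Since $T=(1+o(1))r^2$, this proves (C2).

**(Step 4) The case $\gamma=0$.** Here $\chi=-1$ and $n\le h$, so almost all offsets are affinely independent within each class. Let $Z_y\in\mathbb R^{h\times n}$ hold the points of a class, and put
$$v=\rho^{-2}\det(Z_y^\top Z_y)=\big((n-1)!\,\mathrm{vol}\big)^2\,(1-R_c^2/\rho^2),$$
where vol and $R_c$ are the volume and circumradius of their convex hull. As $\rho\to\infty$, $v(0)$ tends to a positive limit.

Write (9) as $\dot Z_y=Z_yH+F$, where $H_{ij}=\omega_{ij}$ for $i\ne j$ and $H_{ii}=s_i/\rho^2-\sum_{j\ne i}\omega_{ij}$. Without replacement, adding one constant to all $D_{ij}$ with $i\ne j$ leaves $A_0$ unchanged. Hence
$$\sum_{i\ne j}\omega_{ij}=0,\qquad\operatorname{tr}H=S/\rho^2.$$

Run the flow until $t_*$, stopping earlier if it leaves $\mathcal C_\delta$ or if $v$ falls to $v(0)/2$ in some class. Up to then, (12) gives $T\le C$ and $\int S\,dt\le C$. So one singular value of $Z_y$ is $O(\rho)$ and the others are $O(1)$. Since $v\ge c$, all of them are at least $c$. Jacobi's formula gives $\frac d{dt}\log v=2S/\rho^2+O(\eta)$, and thus
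$$v(t)=(1+o(1))\,v(0).\tag{18}$$

Any two $D_{ij}$ with $i\ne j$ differ by at most $2\Delta$. By (11),
$$c\Delta^2\le A_0\le\frac S2=\sum_{i<j}\omega_{ij}(D_{ij}-D_{12})\le C\Delta\|H\|.$$
Hence the Riemannian gradient $-Z_yH$ of $A_0$ has norm at least $c\sqrt{A_0}$. By (11), its norm is also at most $C\sqrt{A_0}$. It follows that $\dot A_0\le-cA_0+C\eta^2$, and so
$$\Delta+\|\dot Z_y\|\le Ce^{-ct}+C\eta.$$

The path therefore has bounded length. Together with (18), this shows that the flow does not stop before $t_*$. Since $T\le C$ and $\mathrm{vol}\ge c$, the circumradius stays bounded, and (18) gives (C3). Finally, $T\ge c$ and $Q(U)\le C\Delta^2$. So (13), the equality case of (2) and compactness give (C1). $\square$

## S3. Proofs for Section 3.3

### S3.1 Proof of Theorem 4

**(Step 1) The excess loss is at least $A$.** We use a Jensen argument in the spirit of Graf et al. Condition on the positions of the positives. Each anchor–negative pair is then uniform among ordered pairs with different labels. Since $\sum_{i,j\in[N]}D_{ij}\le N^2\rho^2$, the mean of $D_{ij}$ over such pairs is at most $\Lambda$.

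Using $\sum_{j\in P}e^{-D_{ij}}\le p$ and Jensen's inequality, we get
$$R\ge\mathbb E\log\big(p+(b-1-p)e^{-\Lambda}\big).$$
The right side is the loss at the simplex. Since $A\ge0$, it equals $\min\mathcal L$, and so $\mathcal L-\min\mathcal L\ge A$.

**(Step 2) Equidistance is impossible.** Choose a class uniformly and draw $m$ points from it by the urn. Index them by their position in $[m]$. The restrictions of affine functions to these points form a subspace of $\mathbb R^m$ of dimension at most $m_0$. It contains $\mathbf 1$ and every row of $(D_{ij})$.

Let $\Pi$ be an orthogonal projection of rank $m-m_0$ that annihilates this subspace. Since $D_{ii}=0$, for $i\ne k$ we have
$$\Pi_{ii}D_{ik}=\sum_{j\ne i,k}\Pi_{ij}(D_{ij}-D_{ik}).$$
Moreover $\sum_kD_{ik}\ge\frac1{2m}\sum_{j,k}D_{jk}$, because the mean minimizes the sum of squared distances.

For $|w|\le1$, the convex conjugate of $\log\cosh$ is $\sum_{l\ge1}w^{2l}/(2l(2l-1))\le w^2$. Thus $\log\cosh x\ge wx-w^2$. Apply this with $w=\alpha\Pi_{ij}$, for a constant $\alpha\in[0,1]$, and sum over distinct $i,j,k$:
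$$\sum_{i,j,k}\log\cosh\frac{D_{ij}-D_{ik}}2\ \ge\ (m-m_0)\Big(\frac\alpha{4m}\sum_{j,k}D_{jk}-(m-1)\alpha^2\Big).$$

**(Step 3) Averaging.** Put $\bar D=\mathbb ED_{12}=nV/(n+\chi)\ge3V/4$, and choose $\alpha=\bar D/(8+\bar D)$. Taking expectations and using exchangeability and (1), we obtain
$$A\ \ge\ \frac{q(m-m_0)}{m(m-2)}\Big(\frac{\alpha\bar D}4-\alpha^2\Big)\ \ge\ \frac{q(m-m_0)}{m^2}\cdot\frac{\bar D^2}{8(8+\bar D)}\ \ge\ \frac{q(m-m_0)}{12m^2}\cdot\frac{V^2}{10+V}.\qquad\square$$
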